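\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\KEEP}{\mathrm K}
\newcommand{\DROP}{\mathrm D}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\adm}{\operatorname{adm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

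\title{Capacity Reserves for Multi-Turn LLM Inference:\\
A Short Proof of the Buffer-Reserve Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A provider of multi-turn large language model (LLM) inference must route
prompts and retain caches before it knows how much capacity its unfinished
work will need. Miao et al.\ (2026) analyze a buffer-reserve policy for this
problem, which repeatedly solves a fluid linear program with reduced
capacities. Their setting has a fixed horizon and finite state space, bounded
and conditionally independent resource use, sub-Gaussian new arrivals, an
initial population of order $n$, and a feasible initial program. With a large
enough reserve of order $\sqrt{n\log n}$ and for large scale $n$, they prove
that an emergency has probability at most $n^{-2}$ and that expected
completions fall short of the fluid benchmark by $O(\sqrt{n\log n})$. We give
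a shorter, self-contained proof of the full theorem. The program is feasible
exactly when the expected future load of the turns already in service fits
within capacity. Since the policy never admits more than it plans, one
Bernstein inequality controls both present overload and future infeasibility.
The shortfall then follows from a variance bound and a telescoping sum. No
recourse construction or tail bound for the population is needed, and the
emergency bound holds without the assumptions on arrivals and on the size of
the initial population.
\end{abstract}

\section{Introduction}

Conversations with large language models (LLMs), and the agents built on them,
proceed in turns. Each turn uses computation and memory on a server and leaves
behind a \emph{key--value (KV) cache}, which makes the next turn cheaper if it
is still there. An operator must therefore decide which prompts to admit,
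where to send them, and which caches to keep. These decisions have lasting
effects, because an admitted turn may run for several epochs and cannot be
withdrawn in normal operation.

We consider the model of this problem introduced by \citet{miao2026}. Their
\emph{buffer-reserve policy} solves a fluid linear program (LP) in every
epoch, holds back some capacity, and rounds the planned flows down to quotas.
An \emph{emergency} occurs if a server would be overloaded or if a later LP
has no feasible solution. Their main guarantee (Theorem~5.2 there) says that,
at scale $n$, emergencies are rare and the policy completes in expectation all
but $O(\sqrt{n\log n})$ of the turns that the fluid model predicts.

The original proof keeps the entire population close to its planned value
with high probability. It passes exponential tail bounds through arrivals,
routing, service, and retention, and it controls the size of the population
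from epoch to epoch. It then repairs the old plan to fit the new population
and tracks the value by backward induction. Yet most population errors are
harmless for feasibility: a surplus prompt can be rejected, and a surplus
cache can be evicted. This suggests the following question.

\begin{center}
\fbox{\parbox{5.6in}{\centering\itshape
Which fluctuations must the reserve actually absorb, and can the guarantee be
proved by controlling only those?}}
\end{center}

The reserve has to absorb only the randomness of turns that are in service.
Building on this observation, we prove the theorem of \citet{miao2026} for the
same policy, under the same assumptions, and with the same conclusions. The
argument has three parts.

\begin{itemize}
\item \textbf{An explicit test for feasibility.}
The fluid LP is feasible if and only if the expected load of the currently
active turns fits in every remaining epoch (Proposition~\ref{prop:feasible}).
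This removes the need to repair a plan.

\item \textbf{One inequality for all emergencies.}
For each capacity constraint, present or future, the quantity to be checked is
a sum of independent bounded terms whose mean is at most the buffered
capacity. Its variance is therefore bounded in terms of the capacity, however
many sessions there are. Given a feasible initial LP, Bernstein's inequality
yields an explicit emergency bound that does not involve the arrival law
(Proposition~\ref{prop:emergency}).

\item \textbf{A shortfall bound from mean errors.}
Once feasibility is settled, population errors matter only in expectation. A
variance calculation bounds them, and the LP values telescope along every
sample path without an emergency.
\end{itemize}

Section~\ref{sec:lit} discusses earlier work. Sections~\ref{sec:model}
and~\ref{sec:fluid} set out the model and the fluid LP.
Section~\ref{sec:policy} states the policy and its guarantee, and
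Section~\ref{sec:conclusion} closes. The electronic companion contains the
complete proof, whose only outside tools are LP duality and Bernstein's
inequality.

\section{Related Literature}\label{sec:lit}

The problem comes from LLM serving, and the tools come from resource
allocation and predictive control.

\paragraph{LLM inference and cache management.}
The management of KV memory is central to serving systems
\citep{kwon2023}, including those designed for multi-turn conversations
\citep{gao2024}. The closest work is \citet{miao2026}, to whom the model, the
LP, the policy, and Theorem~\ref{thm:main} are due. Theirs is the only earlier
proof of the theorem that we know. Two of our ingredients appear in it in
narrower roles. They reject prompts and evict caches to dispose of surplus
sessions when repairing a plan, and they use the fact that quotas never exceed
planned flows to bound the \emph{current} load. We apply the first device to
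the whole population and the second to all \emph{future} constraints. Our
Lemma~\ref{lem:lipschitz} is a textbook fact that they also use, and our
rounding estimate merges their separate estimates for routing and retention.
Their other results, including the bid-price rules and the comparison of the
fluid benchmark with arbitrary policies, are neither used nor reproved here.

\paragraph{Fluid reoptimization and reusable resources.}
Re-solving a fluid LP is known to lose $O(\sqrt n)$ in finite-horizon restless
bandits \citep{gast2021} and in weakly coupled Markov decision processes
\citep{gast2024,brown2025}. Our shortfall argument follows the usual pattern
of this literature, which combines a Lipschitz value function with a one-step
mean error. In particular, the Cauchy--Schwarz estimate in
Lemma~\ref{lem:mean} is that of \citet[Lemma~1]{gast2021}. For reusable
resources, \citet[Lemma~6]{goyal2020} scale down a fluid allocation and apply
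a multiplicative Chernoff bound to the units still in use. We use the same
kind of mean-based concentration, applied also to the load that current turns
are expected to impose later.

\paragraph{Constraint tightening.}
Reserves that grow along the planning horizon are a standard way to keep
successive problems feasible in model predictive control
\citep{chisci2001,lorenzen2015}. The usual argument shifts the previous plan
and corrects it for the disturbance. No correction is needed here, because a
single plan minimizes every load at once.

\section{Model and Decision Problem}\label{sec:model}

We describe the system of \citet{miao2026} directly at scale $n$. Throughout,
$\|\cdot\|$ is the $\ell_1$ norm.

\subsection{Sessions, Endpoints, and Cache States}

Time consists of epochs $0,\ldots,H-1$. The servers, or \emph{endpoints}, form
the set $\cE=\{1,\ldots,E\}$, and $\cE_0=\cE\cup\{0\}$ adds the action of
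rejection. Session states form a finite set $\cS$, split into idle states
$\cS^I$ and active states $\cS^A$. A session is active while it has an
unfinished turn. An idle state $s$ records the size of its cache and the
endpoint $o(s)$ that holds it, with $o(s)=0$ if there is no cache. Eviction
turns $s$ into the cache-free idle state $s^0$. The vector $M(u)$ counts
sessions by state at the start of epoch $u$, and
$N_A(M)=\sum_{s\in\cS^A}M_s$.

\subsection{Decisions and Session Dynamics}

Let $\cF_u$ be the history before epoch $u$. The epoch has four stages.
\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item \textbf{Arrivals.} Each idle session in state $s$ sends a prompt with
probability $p_s(u)$, independently of the others. In addition, $\Xi_s(u)$ new
cache-free sessions enter state $s\in\cS^I$ with a prompt, where
$\E[\Xi_s(u)\mid\cF_u]=n\nu_s(u)$.
\item \textbf{Routing.} Each prompt receives an action $e\in\cE_0$ when it
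arrives.
\item \textbf{Service.} Sessions move according to substochastic kernels:
$Q^A_u$ for active sessions, $Q^I_u$ for idle sessions without a prompt, and
$P^e_u$ for prompts given action $e$. Missing mass represents departure. Only
admission starts a turn, so $Q^I_u$ and $P^0_u$ put no mass on $\cS^A$.
\item \textbf{Retention.} The controller sees the new states and keeps
($\KEEP$) or evicts ($\DROP$) each idle cache. Active sessions are unaffected.
\end{enumerate}
Let $\cG_u$ consist of $\cF_u$ and the arrival sequence of epoch $u$. Given
$\cG_u$ and the actions, outcomes are independent across sessions. Here a
session's outcome is its next state together with its resource use, and its
law depends only on the epoch, the state, and the action.

\subsection{Capacity Constraints and Objective}

Each endpoint has an execution capacity and a memory capacity, the latter
enforced after retention. We index these $2E$ resources by $j$, write
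$n\Gamma_j$ for their capacities, and put $\bar\Gamma=\max_j\Gamma_j$.

A turn is \emph{in service} in epoch $u$ if it is active at the start of the
epoch or is admitted during it. It uses a random amount in $[0,K]$ of each
resource $j$. The mean is $\ell_{s,j}(u)$ for an active turn in state $s$, and
$c_{s,e,j}(u)$ for a state-$s$ prompt admitted to $e$. A retained cache in
state $s$ uses $\beta_{s,j}$, which is its size if $j$ is the memory of $o(s)$
and zero otherwise.

The objective is the expected number $N^{\mathrm{cmp}}$ of turns completed
from a starting epoch $t$ onward. If no turn is interrupted, then
\begin{equation}\label{eq:account}
N^{\mathrm{cmp}}=N_A(M(t))+\#\{\text{admissions}\}-N_A(M(H)).
\end{equation}

\begin{remark}[Emergency rule]\label{rem:emergency}
As in \citet{miao2026}, the model includes a causal emergency rule that
enforces the capacities by stopping admissions and interrupting turns. It is
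triggered if ordinary operation would exceed a capacity or if the policy's LP
is infeasible, and it does nothing otherwise. Interrupted turns earn no
reward.
\end{remark}

\section{The Fluid Approximation and Its Feasibility}\label{sec:fluid}

We first state the LP and then determine when it is feasible.

\subsection{The Fluid Linear Program}

Fix an epoch $u$, a population $M\ge0$, and capacities
$g=(g_j(\tau))_{j,\,u\le\tau<H}$. A \emph{plan} consists of nonnegative
routing flows $y$, retention flows $z$, and populations $\widetilde m$ and $m$
before and after retention. It satisfies $m(u)=M$ and, for $u\le\tau<H$,
\begin{align}
\sum_{e\in\cE_0}y_{s,e}(\tau)&=p_s(\tau)m_s(\tau)+n\nu_s(\tau),
 \qquad s\in\cS^I,\label{eq:route}\\
\widetilde m(\tau+1)&=\sum_{s\in\cS^A}m_s(\tau)Q^A_\tau(s,\cdot)
 +\sum_{s\in\cS^I}(1-p_s(\tau))m_s(\tau)Q^I_\tau(s,\cdot)\nonumber\\
 &\qquad+\sum_{s\in\cS^I,\,e\in\cE_0}y_{s,e}(\tau)P^e_\tau(s,\cdot),
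 \label{eq:serve}\\
z_{s,\KEEP}(\tau)+z_{s,\DROP}(\tau)&=\widetilde m_s(\tau+1),
 \qquad s\in\cS^I,\quad z_{s,\KEEP}(\tau)=0\text{ if }o(s)=0,
 \label{eq:retain}\\
m_{s'}(\tau+1)&=
 \begin{cases}
 \widetilde m_{s'}(\tau+1),&s'\in\cS^A,\\
 z_{s',\KEEP}(\tau)+\sum_{s\in\cS^I:\,s^0=s'}z_{s,\DROP}(\tau),&s'\in\cS^I.
 \end{cases}\label{eq:next}
\end{align}
A plan is \emph{feasible} if, for all $j$ and $\tau$,
\begin{equation}\label{eq:load}
\Lambda_j(\tau):=\sum_{s\in\cS^A}\ell_{s,j}(\tau)m_s(\tau)
+\sum_{s\in\cS^I,\,e\in\cE}c_{s,e,j}(\tau)y_{s,e}(\tau)
+\sum_{s\in\cS^I}\beta_{s,j}z_{s,\KEEP}(\tau)\le g_j(\tau).
\end{equation}
Write $\adm(y)=\sum_{s\in\cS^I,\,e\in\cE}y_{s,e}$ for the admitted volume. The
program $\LP_u(M,g)$ maximizes
\[
\sum_{\tau=u}^{H-1}\adm(y(\tau))-N_A(m(H))
\]
over feasible plans, and $\cV_u(M,g)$ denotes its value. The program
$\LP_H(M,g)$ has no capacity constraints and has value $-N_A(M)$.

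\subsection{Which Populations Admit a Feasible Plan?}

Let $\bar Q_u$ be the restriction of $Q^A_u$ to $\cS^A\times\cS^A$. For
$u\le\tau<H$, define the \emph{committed load} $h_j(u,\tau)\in[0,K]^{\cS}$ to
be zero on idle states and
\[
h_j(u,\tau)=\bar Q_u\bar Q_{u+1}\cdots\bar Q_{\tau-1}\,\ell_{\cdot,j}(\tau)
\qquad\text{on }\cS^A,
\]
where an empty product is the identity. Its entry at $s$ is the amount of
resource $j$ that a turn in state $s$ at epoch $u$ is expected to use in epoch
$\tau$. The proof of the next proposition is in Section~\ref{app:lp}.

\begin{proposition}\label{prop:feasible}
The program $\LP_u(M,g)$ is feasible if and only if
\[
h_j(u,\tau)\cdot M\le g_j(\tau)\qquad\text{for all $j$ and }u\le\tau<H.
\]
\end{proposition}

Idle sessions, caches, and arrival rates do not appear in this test. Moreover,
its left side is a sum over turns, with each term in $[0,K]$. A future
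capacity constraint thus has the same form as a present one.

\section{The Buffer-Reserve Policy and Its Guarantee}\label{sec:policy}

\subsection{The Buffer-Reserve Policy}

Given a reserve $r>0$, the \emph{buffered LP} of epoch $u$ is
$\LP_u(M(u),g^u)$, where
\begin{equation}\label{eq:buffer}
g^u_j(\tau)=n\Gamma_j-(\tau-u+1)r,\qquad u\le\tau<H.
\end{equation}
Algorithm~\ref{alg:br} turns its solution into decisions.

\begin{algorithm}[ht]
\caption{Buffer-reserve policy \citep{miao2026}}\label{alg:br}
In each epoch $u$ before the first emergency:
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item \textbf{Plan.} Choose an optimal solution of the buffered LP by a fixed
deterministic rule. Let $y$ and $z$ be its epoch-$u$ flows. If the LP is
infeasible, call the emergency rule.
\item \textbf{Route.} Give endpoint $e$ a quota of $\lfloor y_{s,e}\rfloor$
state-$s$ prompts. Send each prompt to the first endpoint, in a fixed order
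for its state, whose quota is not full. Reject it if all quotas are full.
\item \textbf{Retain.} In each idle state $s$, keep as many caches as possible
up to $\lfloor z_{s,\KEEP}\rfloor$, taken in a fixed order, and evict the
others.
\end{enumerate}
\end{algorithm}

\subsection{Scaling and Performance Guarantee}

The horizon, endpoints, states, per-session laws, $\Gamma$, and $\nu$ do not
depend on $n\ge2$. The system starts in epoch $t$ from $M(t)=nm^0$, where
$\|m^0\|\le K_0$ for a fixed $K_0$. The reserve is $r=b\sqrt{n\log n}$ for a
constant $b>0$.

\begin{assumption}\label{ass:arrivals}
There is a constant $C_0$, independent of $n$ and the history, such that
\[
\Pp\bigl(|\Xi_s(u)-n\nu_s(u)|>x\mid\cF_u\bigr)\le C_0e^{-x^2/(C_0n)}
\qquad\text{for all $s$, $u$, and $x\ge0$.}
\]
\end{assumption}

Let $V^{\mathrm{BR}}_{t,n}(nm^0)$ be the policy's expected number of
completions. Let $\mathsf E_n$ be the event that an emergency occurs at any
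time up to and including the terminal boundary. The benchmark is the fluid
number of completions without reserves,
\[
n\cW_t(m^0)=N_A(nm^0)+\cV_t(nm^0,n\Gamma),
\]
where $n\Gamma$ denotes the nominal capacities in every epoch. Dividing all
flows by $n$ shows that $\cW_t$ does not depend on $n$.

\begin{theorem}[{\citealp[Theorem~5.2]{miao2026}}]\label{thm:main}
Suppose Assumption~\ref{ass:arrivals} holds, and fix $b>2\sqrt{K\bar\Gamma}$.
For all sufficiently large $n$ and every $m^0$ with $\|m^0\|\le K_0$ whose
initial buffered LP is feasible, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The policy is nonanticipative, respects all capacities with the
emergency rule, and satisfies $\Pp(\mathsf E_n)\le n^{-2}$.
\item For a constant $C$ independent of $n$ and $m^0$,
\[
n\cW_t(m^0)-V^{\mathrm{BR}}_{t,n}(nm^0)\le C\sqrt{n\log n}.
\]
\end{enumerate}
\end{theorem}

The original statement requires $b$ to be sufficiently large, and the
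threshold above makes this explicit. Part~(i) follows from a bound that holds
at every scale.

\begin{proposition}\label{prop:emergency}
For every $n$, every reserve $r>0$, and every initial population whose
buffered LP is feasible,
\[
\Pp(\mathsf E_n)\le EH(H+1)\exp\Bigl(-\frac{r^2}{2K\bar\Gamma n}\Bigr).
\]
Neither Assumption~\ref{ass:arrivals} nor the bound $K_0$ is required.
\end{proposition}

The proposition is proved in Section~\ref{app:emergency} and the theorem in
Section~\ref{app:main}. Table~\ref{tab:compare} shows which steps of the
original proof are removed.

\begin{table}[ht]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}. Both use the Lipschitz
continuity of an LP value.}\label{tab:compare}
\begin{tabular}{@{}p{0.2\linewidth}p{0.38\linewidth}p{0.34\linewidth}@{}}
\toprule
Task & \citet{miao2026} & This paper\\
\midrule
Current load & Hoeffding bound, using a bound on the number of sessions &
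One Bernstein bound\\
Next LP & Population tail bound, then a recourse construction &
The same Bernstein bound\\
Population size & High-probability bounds carried across epochs &
Only its mean, and only in part~(ii)\\
Population error & Mixed exponential tails, then integration & Variances\\
Value & Backward induction over bounded domains & One pathwise sum\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Weaker assumptions on arrivals]
The proof uses Assumption~\ref{ass:arrivals} only to bound
$\E[\,|\Xi_s(u)-n\nu_s(u)|\mid\cF_u]$. A uniform $O(\sqrt{n\log n})$ bound on
this quantity gives the same theorem. Conditional variances of order $n$, as
with Poisson arrivals, are therefore enough.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The buffer-reserve policy can always shed prompts and caches, so only the
turns in service can cause an emergency. Their committed load decides
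feasibility (Proposition~\ref{prop:feasible}), and its variance is controlled
by the capacity itself (Proposition~\ref{prop:emergency}). All other
randomness affects only the reward, where mean errors suffice. This separation
gives the guarantee of \citet{miao2026} in full (Theorem~\ref{thm:main})
without concentration of the population or repair of a plan.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}\Large\bfseries Electronic Companion\end{center}

\section{Proofs for the buffer-reserve policy}

\paragraph{Notation and the ordinary run.}
Run Algorithm~\ref{alg:br} without the emergency rule. Say that an epoch
\emph{fails} if one of its loads exceeds capacity or if it makes the next
buffered LP infeasible, and stop the run at the end of the first such epoch.
By Remark~\ref{rem:emergency}, the policy agrees with this run until the
failure, and $\mathsf E_n$ is the event that some epoch fails. All counts
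below refer to this run.

Let $R_u\in\cF_u$ be the event that no epoch before $u$ fails. On $R_u$, the
buffered LP of epoch $u$ is feasible. We write $y,z,\widetilde m,m^+$ for the
routing flows, retention flows, and two successor populations that it plans
for epoch $u$, and $Y,Z,\widetilde M,M^+$ for the realized counts. The plan
and $Y$ are determined by $\cG_u$.

\subsection{Feasibility and sensitivity of the fluid LP}\label{app:lp}

\begin{proof}[Proof of Proposition~\ref{prop:feasible}]
Let $m^A$ be the active part of the population in any plan, as a row vector.
By \eqref{eq:serve} and \eqref{eq:next}, $m^A(\tau+1)\ge m^A(\tau)\bar Q_\tau$,
with equality if nothing is admitted. Iterating and using \eqref{eq:load}
gives $\Lambda_j(\tau)\ge h_j(u,\tau)\cdot M$. The plan that rejects every
prompt and evicts every cache attains equality for all $j$ and $\tau$ at once.
\end{proof}

The next fact is standard \citep[Section~5.2]{bertsimas1997}.

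\begin{lemma}\label{lem:lipschitz}
There is $L\ge1$, independent of $n$ and $u\le H$, such that
\[
|\cV_u(M,g)-\cV_u(M',g')|\le L\bigl(\|M-M'\|+\|g-g'\|\bigr)
\]
whenever both programs are feasible.
\end{lemma}

\begin{proof}
Write the LP as $\max\{f\cdot x:Ax\le d\}$. The data $M$, $g$, and $n\nu$
enter only through $d$, and they do so linearly. The LP is bounded, since the
flow equations create no mass beyond $M$ and the new arrivals. By duality, its
value when feasible is the minimum of $\lambda\cdot d$ over the vertices
$\lambda$ of $\{\lambda\ge0:A^\top\lambda=f\}$. There are finitely many
vertices and they do not depend on $d$. A minimum of finitely many fixed
linear functions is Lipschitz, and there are finitely many $u$.
\end{proof}

\subsection{Present and future capacity constraints}\label{app:emergency}

Bernstein's inequality \citep[Chapter~2]{boucheron2013} states that a sum $X$
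of independent variables in $[0,K]$ satisfies
$\Pp(X-\E X\ge r)\le\exp\{-r^2/(2\operatorname{Var}X+2Kr/3)\}$. For such a
sum, $\operatorname{Var}X\le K\,\E X$. Hence
\begin{equation}\label{eq:bernstein}
\E X\le a\quad\Longrightarrow\quad
\Pp(X>a+r)\le\exp\Bigl(-\frac{r^2}{2K(a+r)}\Bigr),
\end{equation}
and this remains true if $X$ also includes a nonnegative constant term. The
number of summands plays no role.

\begin{proof}[Proof of Proposition~\ref{prop:emergency}]
Fix $u$, work on $R_u$, and condition on $\cG_u$. The quotas give
\begin{equation}\label{eq:dominate}
Y_{s,e}\le y_{s,e}\quad(e\in\cE),\qquad Z_{s,\KEEP}\le z_{s,\KEEP}.
\end{equation}

\paragraph{Step 1: Attach one sum to each capacity constraint.}
For each resource $j$ and $u\le\tau<H$, put
\[
X_j(\tau)=
\begin{cases}
(\text{use of $j$ by the turns in service})
 +\sum_{s\in\cS^I}\beta_{s,j}z_{s,\KEEP},&\tau=u,\\[2pt]
h_j(u+1,\tau)\cdot M^+,&\tau>u.
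\end{cases}
\]
Epoch $u$ does not fail if
\begin{equation}\label{eq:good}
X_j(\tau)\le g^u_j(\tau)+r\qquad\text{for all $j$ and $\tau$.}
\end{equation}
Indeed, for $\tau=u$ the right side is $n\Gamma_j$, and the left side is at
least the realized load by \eqref{eq:dominate}. For $\tau>u$ the right side is
$g^{u+1}_j(\tau)$, so the next buffered LP is feasible by
Proposition~\ref{prop:feasible}.

\paragraph{Step 2: Bound the means.}
Only a turn in service can be active in the next epoch, and retention does not
affect it. Thus each $X_j(\tau)$ is a nonnegative constant plus one term in
$[0,K]$ for each turn in service. For $\tau>u$, this term is the entry of
$h_j(u+1,\tau)$ at the session's next state, or zero if it departs. The terms
are independent.

The mean of $X_j(\tau)$ is an increasing affine function of the admission
counts $(Y_{s,e})_{e\in\cE}$. By \eqref{eq:dominate}, replacing them by the
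planned flows can only raise it, so
\[
\E[X_j(\tau)\mid\cG_u]\le
\begin{cases}
\Lambda_j(u),&\tau=u,\\
h_j(u+1,\tau)\cdot m^+,&\tau>u.
\end{cases}
\]
In both cases the right side is at most $g^u_j(\tau)$. For $\tau=u$ this is
\eqref{eq:load}. For $\tau>u$ it is Proposition~\ref{prop:feasible}, because
the rest of the plan is feasible from $m^+$ under $g^u$.

\paragraph{Step 3: Take a union bound.}
Since $g^u_j(\tau)+r\le n\bar\Gamma$, inequality \eqref{eq:bernstein} shows
that each condition in \eqref{eq:good} is violated with conditional
probability at most $\exp\{-r^2/(2K\bar\Gamma n)\}$. An emergency requires
such a violation on some $R_u$, and there are at most $EH(H+1)$ triples
$(u,\tau,j)$.
\end{proof}

\subsection{The mean error in one epoch}

Put $\bar N=K_0+\sum_{\tau<H}\|\nu(\tau)\|$. Every session was either present
initially or entered later. Hence the expected number of sessions that ever
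appear in the run is at most $n\bar N$. Likewise, the total mass in any epoch
of a plan from $nm^0$, including new arrivals, is at most $n\bar N$. Define
\[
\Delta_u=\1_{R_u}\bigl(\|Y-y\|+\|M^+-m^+\|\bigr).
\]

\begin{lemma}\label{lem:mean}
Under Assumption~\ref{ass:arrivals}, $\E\Delta_u\le C_1\sqrt n$ for a constant
$C_1$ independent of $n$, $u$, and $m^0$.
\end{lemma}

\begin{proof}
Routing and retention are instances of one operation. Given
$x=(x_0,\ldots,x_k)\ge0$, place $D$ items in bins $1,\ldots,k$ up to the
quotas $\lfloor x_i\rfloor$, and put any overflow in bin $0$. The resulting
counts $x'$ satisfy
\begin{equation}\label{eq:quota}
\|x'-x\|\le\bigl|D-\|x\|\bigr|+2k.
\end{equation}
If there is no overflow, then $x'\le x$ and the left side equals $\|x\|-D$.
Otherwise all quotas are full. Bins $1,\ldots,k$ then err by at most $k$ in
total, so bin $0$ errs by at most $|D-\|x\||+k$.

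Work on $R_u$, and let $A_s$ count the prompts from existing sessions in state
$s$. The epoch has three sources of noise:
\[
\xi_1=\sum_{s\in\cS^I}|A_s-p_s(u)M_s(u)|,\qquad
\xi_2=\|\Xi(u)-n\nu(u)\|,\qquad
\xi_3=\bigl\|\widetilde M-\E[\widetilde M\mid\cG_u]\bigr\|.
\]
Following its stages in order gives
\begin{align*}
\|Y-y\|&\le\xi_1+\xi_2+2E|\cS|,\\
\|\widetilde M-\widetilde m\|&\le\xi_1+\|Y-y\|+\xi_3,\\
\|M^+-m^+\|&\le\|\widetilde M-\widetilde m\|+2|\cS|.
\end{align*}
The first line is \eqref{eq:quota} with $k=E$, using \eqref{eq:route}. The
second holds because the kernels are substochastic and
$\E[\widetilde M\mid\cG_u]$ is the right side of \eqref{eq:serve} with $A_s$
in place of $p_sm_s$ and $Y$ in place of $y$. The third is \eqref{eq:quota}
with $k=1$, using \eqref{eq:retain} and the fact that \eqref{eq:next} only
adds coordinates together. Therefore
$\Delta_u\le3\xi_1+2\xi_2+\xi_3+(4E+2)|\cS|$.

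Each $A_s$ given $\cF_u$, and each $\widetilde M_s$ given $\cG_u$, is a sum of
independent indicators, so its conditional variance is at most its conditional
mean. In each case the means, summed over $s$, are at most the number of
sessions present. By Cauchy--Schwarz,
\[
\E[\1_{R_u}\xi_1],\ \E[\1_{R_u}\xi_3]\le\sqrt{|\cS|\,n\bar N}.
\]
Integrating the tail in Assumption~\ref{ass:arrivals} gives
$\E[\1_{R_u}\xi_2]\le|\cS|\,C_0^{3/2}\sqrt n$, which completes the proof.
\end{proof}

\subsection{The performance guarantee}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm uses only past and present observations, and the emergency rule
is causal and enforces the capacities. With $r=b\sqrt{n\log n}$,
Proposition~\ref{prop:emergency} gives
$\Pp(\mathsf E_n)\le EH(H+1)\,n^{-b^2/(2K\bar\Gamma)}$. Since
$b^2/(2K\bar\Gamma)>2$, this is at most $n^{-2}$ for large $n$, proving~(i).

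For~(ii), consider a sample path outside $\mathsf E_n$. All its buffered LPs
are feasible, so we may put $\Phi_u=\cV_u(M(u),g^u)$, with
$\Phi_H=-N_A(M(H))$. The rest of the epoch-$u$ plan is feasible for
$\LP_{u+1}(m^+,g^{u+1})$, because $g^{u+1}\ge g^u$ on the remaining epochs.
Together with Lemma~\ref{lem:lipschitz}, this gives
\[
\Phi_u\le\adm(y)+\cV_{u+1}(m^+,g^{u+1})\le\adm(Y)+\Phi_{u+1}+L\Delta_u .
\]
Summing over $u$ and using \eqref{eq:account}, we obtain
$N_A(nm^0)+\Phi_t\le N^{\mathrm{cmp}}+L\sum_u\Delta_u$. Also,
$\|n\Gamma-g^t\|\le EH(H+1)r$, so Lemma~\ref{lem:lipschitz} gives
$\cV_t(nm^0,n\Gamma)\le\Phi_t+LEH(H+1)r$.

On $\mathsf E_n$, we use only that $N^{\mathrm{cmp}}\ge0$ and
$n\cW_t(m^0)\le(H+1)n\bar N$. The latter holds because a plan admits at most
$n\bar N$ in each epoch. Hence, on every sample path,
\[
n\cW_t(m^0)-N^{\mathrm{cmp}}
\le LEH(H+1)r+L\sum_{u=t}^{H-1}\Delta_u+(H+1)n\bar N\,\1_{\mathsf E_n}.
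\]
Taking expectations and applying Lemma~\ref{lem:mean} and part~(i) yields
\[
n\cW_t(m^0)-V^{\mathrm{BR}}_{t,n}(nm^0)
\le LEH(H+1)\,b\sqrt{n\log n}+LHC_1\sqrt n+\frac{(H+1)\bar N}{n}.
\]
None of the constants depends on $n$ or $m^0$, which proves~(ii).
\end{proof}

\end{document}
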